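# Nearly Efficient Equilibria without Side Payments in Nonconvex Markets with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart (2005) clear a market with nonconvexities by solving a mixed integer program, fixing its integer variables, and pricing both the commodities and the integer decisions. Their efficiency theorem assumes truthful bids. This paper drops that assumption for the auction that pays the commodity prices and nothing else.

Participants are risk neutral and know their own costs. The auctioneer minimizes expected as-bid cost, and the market has a finite price impact $K$. This condition holds, with $K$ of order $1/\sigma$, when prices are capped and commitments precede a smoothly distributed demand shock of spread $\sigma$. It also holds for known, linear demand curves.

Suppose there are $N$ participants of size at most $R$, each of which independently becomes unavailable with probability $\theta$ between bidding and commitment. We show that every equilibrium has an expected welfare loss of at most

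$$NKR^2\min\{5/\sqrt\theta,\;10\sqrt N\},$$

whatever the nonconvexities and however costs and information are correlated. For $\theta\le 1/2$ this bound is tight, over all markets and bid formats, up to an absolute constant. In particular, if $\sigma$ grows in proportion to $N$ and $\theta>0$ is fixed, the total loss does not grow with the market. By contrast, there are markets without outages, with $\sigma$ proportional to $N$, in which start-up prices, make-whole payments, or separate hourly auctions make every equilibrium lose an amount of order $N$.

*Economics, Equilibrium Pricing; MIP Models of Markets; Strategic Bidding; Price of Anarchy*

## I. Introduction

Scarf (1994) observed that indivisibilities deprive prices of their usual functions. There may be no price at which the efficient plants break even, and profitability may not reveal whether a new activity is worth adopting. O'Neill *et al.* (2005) responded by enlarging the list of commodities. They solve the market's mixed integer program (MIP), fix the integer variables, and read two kinds of prices from the remaining linear program: commodity prices and start-up prices. Centrally committed electricity markets compute energy prices in much this way, and supplement them with make-whole payments to plants whose revenues fall short of their bids.

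That construction supports the allocation that is best *for the submitted bids*. A market designer needs to know whether the allocation is good *for the true costs*, when participants choose their bids to make money. O'Neill *et al.* close by asking whether integer bid parameters create additional market power, and how their auction compares with simple auctions that ignore nonconvexities. They also ask whether there is a price test for entry, and how much is redistributed among alternative solutions.

We address these questions in markets where a small change in quantity has a small effect on *expected* prices. A constant $K$, defined in Section V, measures that effect. The main case is a market with a price cap in which plants are committed before demand is known. Participants are risk neutral and know their own costs, and the auctioneer minimizes expected as-bid cost.

Our main result is a first welfare theorem for strategic bidders. Let the auction pay only the commodity prices, so that its budget balances in every realization. With $N$ participants of size at most $R$, and independent outages at rate $\theta$ that occur after bidding and before commitment, every equilibrium satisfies

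$$\text{expected welfare loss}\;\le\; NKR^2\min\{5/\sqrt\theta,\;10\sqrt N\}.$$

Technologies may differ arbitrarily and may have complementarities across commodities. Costs and signals may be correlated in any way.

Three further results complete the picture.

1. **The bound is tight.** If all bids are convex, the loss is at most $4NKR^2$. With nonconvex bids and $\theta\le1/2$, the worst case is of order $NKR^2\min\{1/\sqrt\theta,\sqrt N\}$. Integer bids thus create a kind of market power that convex markets lack, and a fixed outage rate limits it to a constant factor.

2. **The commodity prices do the work Scarf wanted.** Up to an error of $10KR^2\sqrt N$, they make truthful bidding dominant and give a necessary and sufficient test for entry. To the same accuracy, they yield the same expected profits at all locally optimal commitments.

3. **Other rules can fail.** There are markets without outages, with $K$ of order $1/N$, in which start-up prices, make-whole payments, or separate hourly auctions cause a loss of order $N$ in every equilibrium.

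Section II discusses earlier work. Section III explains the role of uncertainty, and Section IV illustrates it with Scarf's plants. Section V gives the model and proves the welfare theorem. Section VI proves tightness, Section VII treats the other rules, and Section VIII concludes.

## II. Related Literature

The search for prices in integer programs begins with Gomory and Baumol (1960). Liberopoulos and Andrianesis (2016) survey the rules since proposed for electricity, including the convex hull prices of Gribik, Hogan and Pope (2007). Starr (1969) showed that nonconvexities matter little in large economies of price takers. Milgrom and Watt (2026) build on this idea to obtain a mechanism that is nearly efficient under truthful reports and nearly incentive compatible in large markets. Approximate incentive compatibility, studied generally by Azevedo and Budish (2019), does not by itself exclude inefficient equilibria.

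With known demand, the evidence on fixed-commitment prices is unfavorable. Lost opportunity costs need not stay bounded as the market grows (Stevens, Papavasiliou and Smeers, 2024). Nearly optimal commitments can produce very different payments (Johnson, Oren and Svoboda, 1997; Eldridge, O'Neill and Hobbs, 2018). Simulated bidders learn to profit by self-scheduling (Byers and Eldridge, 2022). Sioshansi and Nicholson (2011) analyze equilibrium offers in a single-period duopoly. Sioshansi (2014) stresses that start-up prices and the make-whole payments used in practice are different rules.

Eldridge, Knueven and Mays (2023) argue that deterministic models misstate participants' incentives, and they develop an ex ante version of convex hull pricing. We take from them the view that incentives should be evaluated before uncertainty is resolved.

The closest welfare theorems concern large auctions. Swinkels (2001) introduced random supply and random absence of bidders as sources of asymptotic efficiency for one good. Cripps and Swinkels (2006) treat double auctions for one good. Cole and Tao (2016) cover Walrasian auctions of several goods with uncertain supply, provided that valuations and bids are gross substitutes. Their relative loss is of order $(\log\sigma)/\sigma$ when supply has spread $\sigma$. Feldman *et al.* (2016) allow complementarities in simultaneous uniform price auctions with random absences. They obtain a relative loss of order $1/\sqrt N$ for independent values, and they show that uncertain supply can leave a constant loss.

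Our theorem allows complementarities, correlation, aggregate uncertainty and strategic participants on both sides of the market at once. At a fixed outage rate, its loss per participant is of order $1/\sigma$. The models are not nested, since we require a divisible backstop.

Several ingredients of the proofs are standard. Summing the payoffs of unilateral deviations is the method of Roughgarden (2015). Lemma 2 is the usual variance bound for independent rounding, as in Bonnans *et al.* (2023). Lemma 5 is a form of the duality between smoothness and strong convexity. The example in Section VI makes every plant pivotal, as in a threshold public good game (Palfrey and Rosenthal, 1984). That noise limits pivotality is the theme of Al-Najjar and Smorodinsky (2000).

## III. Prices When Commitment Precedes Demand

Consider one commodity, inflexible plants with total committed output $Q$, and a shortage cost of $L$ per unit. The dual price is $L$ if demand $b$ exceeds $Q$, and zero otherwise. When $b$ is known, one plant can move this price across its whole range. When $b$ is revealed only after commitment, a risk-neutral plant cares about $L\Pr(b>Q)$. If demand is spread over a range $\sigma$, a plant of size $R$ changes this expectation by about $LR/\sigma$.

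Lemma 1 below extends this observation to any number of commodities and any convex dispatch. It applies, however, only to a *fixed* commitment. A change in one bid can lead the auctioneer to recommit many other plants, and that can move prices much further.

Outages allow us to control this effect. A truthful participant earns almost as much as a price taker could earn at the prices that prevail when it is absent. Those prices actually occur in equilibrium, namely when it has an outage. Moreover, the absent participants are a random sample of the true economy. Adding up what they could have earned gives a dual bound on the efficient cost, with a sampling error that Lemma 1 keeps small.

## IV. Scarf's Example

Scarf's Smokestack plant has capacity 16, fixed cost 53 and marginal cost 3. His High Tech plant has capacity 7, fixed cost 30 and marginal cost 2. For a known demand of 61, O'Neill *et al.* obtain a commodity price of 3 and start-up prices of 53 and 23.

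Suppose instead that the plants are chosen first, that demand is then drawn uniformly from $[\sigma,2\sigma]$, and that shortages cost 56 per unit. For $\sigma=6272$, choose 920 High Tech plants and 357 Smokestack plants. Table 1 gives the resulting prices and operating margins.

**Table 1. Scarf's Plants with Uncertain Demand**

| Marginal source | Price | Probability | Smokestack margin | High Tech margin |
|---|---|---|---|---|
| High Tech | 2 | 3/112 | 0 | 0 |
| Smokestack | 3 | 102/112 | 0 | 7 |
| Shortage | 56 | 7/112 | 848 | 378 |
| Expected value | | | 53 | 30 |

Each expected margin equals the corresponding fixed cost. These are the first-order conditions for minimizing expected cost, so the choice is efficient and both start-up prices are zero. This value of $\sigma$ was picked to make the arithmetic exact. For other values, with plants of both types in ample supply, Lemma 3 shows that the start-up prices of the chosen plants are $O(1/\sigma)$.

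A make-whole rule would nevertheless pay each Smokestack plant 53 with probability 15/16, although the plant already breaks even in expectation. Section VII shows how such payments distort bids.

## V. General Formulation and Proofs

There are $m$ commodities and $N$ participants. Quantities are measured by $|x|=\sum_i|x_i|$, and prices by the maximum norm. A *scenario* is a pair $(\omega,b)$. The state $\omega$ lies in a finite set of any size, and demand $b\in\mathbb R^m$ has finite variance.

A *technology* is a finite set of *modes*, such as the feasible values of a plant's integer variables. In mode $z$, participant $k$ has a cost $c_{kz}(x,\omega)$ of net output $x$, including fixed costs. This function is convex and lower semicontinuous in $x$. It is finite on a nonempty subset of $\{|x|\le R\}$ and infinite elsewhere. Buyers have negative outputs and costs. The profit function of the mode,

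$$\pi_{kz}(q,\omega)=\max_x\;\{q\cdot x-c_{kz}(x,\omega)\},$$

is convex and $R$-Lipschitz in the price $q$.

A nonstrategic *backstop* supplies any net quantity $y$ at a finite convex cost $c_0(y,\omega)$. It represents shortage, disposal, a convex transmission network, or price-responsive demand. Its profit function is $\pi_0$.

**Assumption 1:** For some $K>0$, one of the following holds in each state $\omega$. Here $e_1,\dots,e_m$ are the coordinate vectors.

(a) *Uncertain demand.* The function $c_0$ is $L$-Lipschitz, and the conditional density $f$ of demand satisfies

$$\sum_i\int|f(b+te_i)-f(b)|\,db\le Kt/L\qquad\forall t>0.$$

(b) *Sloped demand.* For all $y$ and $t$,

$$\sum_i\,[c_0(y+te_i)+c_0(y-te_i)-2c_0(y)]\le Kt^2.$$

With a price cap $L$ and independent normal errors of standard deviation $\sigma$, (a) holds with $K=mL/\sigma$. Linear inverse demand curves whose absolute slopes sum to $K$ satisfy (b), with no uncertainty at all.

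A *commitment* $z=(z_k)$ selects one mode for each participant present. In each scenario the auctioneer solves the first of the following pair of dual programs:

**DISP(z)** Minimize $\sum_k c_{kz_k}(x_k,\omega)+c_0(y,\omega)$ subject to $\sum_kx_k+y=b$.

**DUAL(z)** Maximize $q\cdot b-\pi_0(q,\omega)-\sum_k\pi_{kz_k}(q,\omega)$.

Their values agree by Fenchel duality. A solution $p$ of DUAL(z) is the commodity price of O'Neill *et al.* At this price, each $x_k$ maximizes profit within its mode, and $y$ maximizes the backstop's profit.

A *price rule* $p$ assigns a price to each scenario. For a function $g(q,\omega)$, write $g[p]$ for the expectation of $g(p(\omega,b),\omega)$ over scenarios. Write $\Lambda[p]$ for the expectation of $p\cdot b-\pi_0(p,\omega)$. For any $\Pi(q,\omega)$ that is Lipschitz in $q$, define

$$F(\Pi)=\max_p\;\{\Lambda[p]-\Pi[p]\},\tag{5.1}$$

and let $p_\Pi$ attain the maximum, which is taken scenario by scenario. The functional $F$ is convex, being a maximum of affine functionals.

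The expected cost of a commitment is $F(\sum_k\pi_{kz_k})$. A commitment is *optimal* if it minimizes this cost. It is *locally optimal* if no change in a single participant's mode lowers it.

The auction runs as follows.

1. Nature draws an *environment*, consisting of the true technologies, the backstop and the distribution of scenarios. Every environment satisfies Assumption 1 with the same $K$. Each participant learns its own technology and receives arbitrary further signals.

2. Each participant bids a technology of size at most $R$. The bid format may be restricted in any way that permits the true technology.

3. Each participant becomes unavailable with probability $\theta\in[0,1)$, independently of the others, the environment and the bids. We write $s_k=1$ if $k$ is available. Otherwise $s_k=0$ and its payoff is zero.

4. Knowing the backstop and the distribution of scenarios, the auctioneer chooses a commitment that is optimal for the available bids, breaking ties by a fixed rule. Each available participant then puts its plant in one of its true modes. A truthful bidder uses the mode assigned to it.

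5. The scenario is drawn and DISP(z) is solved for the bids. Participant $k$ delivers $x_k$, bears its true cost, and receives $p\cdot x_k$.

Demand pays $p\cdot b$ and the backstop receives $p\cdot y$, so payments balance. We use $\mathbb E$ for expectation over environments, bids and outages, and assume that expected costs and payoffs are finite.

**Definition 1:** An **equilibrium** is a joint distribution of environments and bids under which no participant would raise its expected payoff by always bidding truthfully. Its **loss** is $\mathbb E[C-C^*]$. Here $C$ is the true cost incurred, including the backstop's, averaged over scenarios. The benchmark $C^*$ is the expected cost of an optimal commitment for the true technologies of the available participants.

This definition includes all Nash, Bayes-Nash, correlated and coarse correlated equilibria.

Let $u_k$ be $k$'s payoff averaged over scenarios. Let $\varphi_k(p)=\max_z\pi_{kz}[p]$ be the best expected profit of its true technology as a price taker. The true mode is fixed before the scenario is drawn, so an available participant has $u_k\le\varphi_k(p)$. Since payments balance,

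$$C=\Lambda[p]-\sum_ku_k.\tag{5.2}$$

**Lemma 1:** If $\Pi$ is convex and Lipschitz in $q$, and $g$ is $\ell$-Lipschitz in $q$, then

$$F(\Pi+g)\le F(\Pi)-g[p_\Pi]+K\ell^2 .$$

**Proof:** Fix $\omega$. Let $v(b)=\max_q\{q\cdot b-\pi_0(q)-\Pi(q)\}$, and let $p=p_\Pi(\omega,b)$. Then $v$ is convex and $p$ is a subgradient at $b$. Put $Y=\{\pm\ell e_1,\dots,\pm\ell e_m\}$. Because $-g(q)\le-g(p)+\max_{y\in Y}y\cdot(q-p)$,

$$\max_q\{q\cdot b-\pi_0(q)-\Pi(q)-g(q)\}\le v(b)-g(p)+\max_{y\in Y}\{v(b+y)-v(b)-p\cdot y\}.$$

Each term in the last maximum is nonnegative, so the maximum is at most their sum,

$$D(b)=\sum_i[v(b+\ell e_i)+v(b-\ell e_i)-2v(b)].$$

It remains to show that $D$ has conditional mean at most $K\ell^2$.

Under (a), $\pi_0$ is finite only at prices of norm at most $L$, so $v$ is $L$-Lipschitz. A change of variables gives

$$\int Df=\sum_i\int[v(b+\ell e_i)-v(b)]\,[f(b)-f(b+\ell e_i)]\,db\le L\ell\cdot K\ell/L .$$

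Under (b), write $v(b)=\min_x\{\Pi^*(x)+c_0(b-x)\}$, where $\Pi^*$ is the conjugate of $\Pi$. Using the minimizer for $b$ at the points $b\pm\ell e_i$ as well gives $D(b)\le K\ell^2$. □

**Lemma 2:** Let $X_1,\dots,X_N$ be independent random functions, each taking finitely many values that are convex and Lipschitz in $q$. Let $\ell_k$ be the Lipschitz constant of $X_k-\mathbb EX_k$. Then

$$\mathbb EF\Big(\sum_kX_k\Big)\le F\Big(\sum_k\mathbb EX_k\Big)+K\sum_k\mathbb E\ell_k^2 .$$

**Proof:** Apply Lemma 1 with $\Pi=\sum_{j<k}X_j+\sum_{j\ge k}\mathbb EX_j$ and $g=X_k-\mathbb EX_k$. The rule $p_\Pi$ is independent of $X_k$, so $g[p_\Pi]$ has mean zero. Take expectations and sum over $k$. □

**Lemma 3:** At a locally optimal commitment with price rule $p$, let $\pi$ be the as-bid profit function of a participant's assigned mode. Let $\tilde\pi$ be that of any other mode in its bid. Then $\tilde\pi[p]\le\pi[p]+4KR^2$.

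**Proof:** Let $\Pi$ be the sum of the committed profit functions. The difference $\tilde\pi-\pi$ is $2R$-Lipschitz, so

$$F(\Pi)\le F(\Pi+\tilde\pi-\pi)\le F(\Pi)-\tilde\pi[p]+\pi[p]+4KR^2 .\qquad\square$$

**Lemma 4:** Fix the other participants' bids, and let $p^0$ be the price rule of an optimal commitment without $k$. Suppose $k$ is added with a truthful bid, and let $S$ be the resulting fall in optimal as-bid cost. Then

$$\varphi_k(p^0)-KR^2\le S\le u_k+KR^2 .$$

**Proof:** Let $\Pi^0$ be the sum of the committed profit functions without $k$. Let $\Pi+\pi$ be the sum with $k$, where $\pi$ is $k$'s term, and let $p$ be its price rule. For every mode $z$ of $k$, optimality and Lemma 1 give

$$F(\Pi+\pi)\le F(\Pi^0+\pi_{kz})\le F(\Pi^0)-\pi_{kz}[p^0]+KR^2 .$$

This proves the first inequality. Applying Lemma 1 to $\Pi+\pi$ with $g=-\pi$ gives

$$F(\Pi^0)\le F(\Pi)\le F(\Pi+\pi)+\pi[p]+KR^2 .$$

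Since $u_k=\pi[p]$, this proves the second. □

To compare price rules, let $W(p,p')$ be the supremum of $g[p]-g[p']$ over functions $g$ that are 1-Lipschitz in $q$. This is the Wasserstein distance between the two price distributions, averaged over states. The expected profit of any mode differs by at most $RW(p,p')$ between the two rules.

**Lemma 5:** For convex Lipschitz $\Pi$ and any price rule $p$,

$$\Lambda[p]-\Pi[p]\le F(\Pi)-W(p,p_\Pi)^2/(4K).$$

**Proof:** For 1-Lipschitz $g$ and $t\ge0$, (5.1) and Lemma 1 give

$$\Lambda[p]-\Pi[p]-tg[p]\le F(\Pi+tg)\le F(\Pi)-tg[p_\Pi]+Kt^2 .$$

Optimize over $g$, and then take $t=W(p,p_\Pi)/(2K)$. □

**Theorem 1:** Under Assumption 1, fix the environment and the outages, and let $\varepsilon=10KR^2\sqrt N$.

1. Consider two lists of bids that agree except that one bid may have been changed or withdrawn. Any locally optimal commitments for the two lists have price rules with $W(p,p')\le6KR\sqrt N$. The as-bid expected profit of each unchanged bid differs between them by at most $\varepsilon$.

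2. Let $p$ be the price rule when an available participant $k$ makes an arbitrary bid. Bidding truthfully instead earns at least $\varphi_k(p)-\varepsilon$. Hence no misreport gains more than $\varepsilon$. This needs only locally optimal commitments.

3. In the setting of Lemma 4, $|S-\varphi_k(p^0)|\le\varepsilon$.

**Proof:** Let $\Pi$ and $\Pi'$ be the two sums of committed profit functions, and let $W=W(p,p')$. Apply Lemma 5 to $(\Pi,p')$ and to $(\Pi',p)$, and add. The terms in $\Lambda$ cancel, leaving

$$W^2/(2K)\le(\Pi-\Pi')[p']+(\Pi'-\Pi)[p].\tag{5.3}$$

By Lemma 3, each unchanged bid contributes at most $8KR^2$ to the right side. The remaining participant contributes at most $2RW$. Thus $W^2\le16NK^2R^2+4KRW$, and

$$W\le KR\,(2+\sqrt{16N+4}).$$

When a bid is changed or withdrawn, at most $N-1$ bids are unchanged, so $16N+4$ may be replaced by $16N-12$. When none is, the term $4KRW$ is absent. In either case $W\le KR(2+4\sqrt N)\le6KR\sqrt N$.

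By Lemma 3, an unchanged bid earns within $4KR^2$ of its best price-taking profit under each rule. These best profits differ by at most $RW$, and $4KR^2+RW\le\varepsilon$. This proves part 1.

For part 2, let $p'$ be the rule after $k$ switches to the truth. Its payoff is at least $\varphi_k(p')-4KR^2\ge\varphi_k(p)-\varepsilon$.

For part 3, Lemma 4 gives the lower bound on $S$. With part 1 it also gives $S\le u_k+KR^2\le\varphi_k(p^0)+6KR^2\sqrt N+KR^2$. □

We can now prove the main result.

**Theorem 2:** Under Assumption 1, every equilibrium of the auction has loss at most

$$NKR^2\min\{5/\sqrt\theta,\;10\sqrt N\}.$$

The second bound includes the case $\theta=0$, and it remains valid if commitments are only locally optimal.

**Proof:** We begin with the second bound. By Definition 1 and part 2 of Theorem 1, $\mathbb Eu_k\ge\mathbb E[s_k\varphi_k(p)]-\varepsilon$. Let $\Pi_{\rm eff}$ be the sum of the true profit functions in an efficient commitment, and let $p^*$ be its price rule. Then $\sum_ks_k\varphi_k(p)\ge\Pi_{\rm eff}[p]$ and $F(\Pi_{\rm eff})=C^*$. By (5.2) and Lemma 5,

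$$\mathbb EC\le\mathbb E\{\Lambda[p]-\Pi_{\rm eff}[p]\}+N\varepsilon\le\mathbb EC^*-\frac{\mathbb E\,W(p,p^*)^2}{4K}+N\varepsilon.\tag{5.4}$$

For the first bound, let $\theta>0$ and put $a=(1-\theta)NKR^2$. Fix the environment and the bids. Write $\mathbb E_s$ for expectation over the outages, on which the price rule $p$ depends.

Define two functions for each participant by averaging over outages, conditional on $s_k=1$:

- $h_k$ is the average as-bid profit function of the mode that the auction assigns to $k$;
- $g_k$ is the average true profit function of $k$'s mode in the efficient commitment.

Both are convex and $R$-Lipschitz, and neither depends on $s$. Put $H=(1-\theta)\sum_kh_k$ and $G=(1-\theta)\sum_kg_k$. By convexity of $F$,

$$F(G)\le\mathbb E_sC^*.\tag{5.5}$$

We compare the two random quantities

$$A=\Lambda[p]-\sum_ks_kh_k[p],\qquad B=\Lambda[p]-\frac{1-\theta}{\theta}\sum_k(1-s_k)g_k[p].$$

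The first involves the bids of those present. The second involves the true technologies of those absent.

*Step 1.* Let $\Pi_s$ be the sum of the committed as-bid profit functions, so that $F(\Pi_s)=\Lambda[p]-\Pi_s[p]$ and $\mathbb E_s\Pi_s=H$. Each $h_k$ is an average of profit functions in $k$'s bid. Lemma 3 therefore gives $A\ge F(\Pi_s)-4KR^2\sum_ks_k$. By convexity of $F$,

$$\mathbb E_sA\ge F(H)-4a.\tag{5.6}$$

*Step 2.* Suppose $k$ switches to a truthful bid. By Lemma 4, whenever it is available it earns at least $g_k[p^0]-2KR^2$. Here $p^0$ is the rule that results from the original bids when $s_k=0$ and the other outages are unchanged. Outages are independent, so the expected payoff from switching is at least

$$(1-\theta)\big(\mathbb E_s\{g_k[p]\mid s_k=0\}-2KR^2\big)=\frac{1-\theta}{\theta}\,\mathbb E_s\{(1-s_k)g_k[p]\}-\frac{2a}{N}.$$

Average over environments and bids, apply Definition 1, and sum over $k$. By (5.2),

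$$\mathbb EC\le\mathbb EB+2a.\tag{5.7}$$

*Step 3.* Let $t=\sqrt\theta$, and define the independent random convex functions

$$X_k=(1-t)s_kh_k+t\,\frac{1-\theta}{\theta}(1-s_k)g_k .$$

Their sum has mean $(1-t)H+tG$. Moreover,

$$X_k-\mathbb E_sX_k=(s_k-1+\theta)\Big[(1-t)h_k-t\,\frac{1-\theta}{\theta}g_k\Big].$$

The first factor has variance $\theta(1-\theta)$, and the bracket is $R(1+t/\theta)$-Lipschitz. The error term in Lemma 2 is thus at most $a\theta(1+t/\theta)^2=a(1+t)^2$.

For every $s$, (5.1) gives $(1-t)A+tB\le F(\sum_kX_k)$. Lemma 2 and convexity of $F$ now yield

$$(1-t)\mathbb E_sA+t\,\mathbb E_sB\le(1-t)F(H)+tF(G)+a(1+t)^2 .$$

Substituting (5.6) cancels $F(H)$ and leaves

$$t\,\mathbb E_sB\le tF(G)+a(5-2t+t^2).$$

Combining this with (5.5) and (5.7),

$$\mathbb E[C-C^*]\le\frac{a(5+t^2)}{t}=\frac{(1-\theta)(5+\theta)NKR^2}{\sqrt\theta}\le\frac{5NKR^2}{\sqrt\theta}.\qquad\square$$

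The proof has two further consequences. First, the loss is nonnegative, so (5.4) implies $\mathbb E\,W(p,p^*)^2\le40K^2R^2N^{3/2}$. By Lemma 3, a participant's equilibrium payoff exceeds its payoff under universal truthful bidding by at most $R\,\mathbb EW(p,p^*)+4KR^2$. For fixed $R$ and $K=O(1/N)$, these market power rents are $O(N^{-1/4})$.

Second, suppose that every technology and every permitted bid has a single mode, so that the market is convex. Unchanged bids then contribute nothing to (5.3), which gives $W\le4KR$. A truthful bidder earns exactly its price-taking profit, so $\varepsilon$ may be replaced by $4KR^2$ in (5.4). The loss is at most $4NKR^2$, even without outages.

## VI. The Market Power of Integer Bids

The extra factor in Theorem 2 cannot be removed. To *self-schedule* is to bid just one of one's true modes.

**Theorem 3:** For all $N\ge1$, $K,R>0$ and $\theta\in[0,1/2]$, there is a one-commodity market satisfying Assumption 1(a) that has a pure Nash equilibrium with loss at least

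$$\frac1{5000}\,NKR^2\min\{1/\sqrt\theta,\;\sqrt N\}.$$

Costs are common knowledge, and each participant may bid truthfully or self-schedule. When $\theta=0$, the profile is also an equilibrium with unrestricted bids. The number of states grows with $N$.

**Proof:** By rescaling quantities and money, take $K=R=1$. For functions of the state, let $\langle x,x'\rangle$ be the expectation of $x(\omega)x'(\omega)$.

Put $\sigma=2N$ and $c_0(y)=\sigma|y|$. In state $\omega$, let demand be uniform on $[d(\omega)-\sigma,d(\omega)+\sigma]$, where $|d|\le N$. Assumption 1(a) holds with $K=1$. Every mode below has a fixed output pattern $x(\omega)$ with $|x|\le1$. If total output is $Q(\omega)$, direct integration shows that:

- the expected backstop cost is $\sigma^2/2+\frac12\langle d-Q,d-Q\rangle$;
- the pattern $x$ earns expected revenue $\langle d-Q,x\rangle$.

Let $M=\min\{N/2,\,1/(128\theta)\}$. Since $384\sqrt{128}<5000$, it suffices to obtain a loss of $N\sqrt M/384$.

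*The case $M<4$.* Let $\psi_1,\dots,\psi_N$ be independent uniform signs, and let $d=\sum_k\psi_k$. Participant $k$ can supply $\alpha\psi_k$ at no cost, for $\alpha\in\{0,\frac12,1\}$. By orthogonality it earns $\alpha(1-\alpha)$, so self-scheduling $\alpha=\frac12$ is a best response. Efficiency requires $\alpha=1$. The loss is $(1-\theta)N/8\ge N/16$, which is enough.

*The case $M\ge4$.* Let $n$ be the largest power of 4 not exceeding $M$, and let $r=\sqrt n$. Form $\lfloor N/(2n)\rfloor\ge N/(4n)$ groups, each with $n$ consumers and $n$ plants. Any remaining participants are inactive.

The $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere has orthogonal rows and column sums 2. Its Kronecker power of order $n$ has orthogonal rows and column sums $r$. Let the state consist of a uniformly chosen column and an independent uniform sign $\chi$ for each group. Within a group, let $\psi_j$ be $\chi$ times entry $j$ of that column. The $\psi_j$ of all groups together are orthonormal, and in each group $\sum_j\psi_j=r\chi$.

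Each group contributes $(2n/3-1/6)\chi$ to $d$. The auctioneer's problem and all payoffs separate across groups, so we examine one group.

Consumer $j$ has modes $t_j\psi_j$ with $t_j\in\{-1,0,1\}$, at cost $-t_j^2$. Each plant has four modes $\alpha\chi$, with the costs shown in Table 2. We claim that it is an equilibrium for consumers to bid truthfully and for plants to self-schedule $\alpha=2/3$.

Let $\rho=2n/3-1/6-\sum\alpha$, where the sum runs over available plants. This is an odd multiple of $1/6$, so it is nonzero. Given the plants' modes, the auctioneer minimizes

$$\sum_j\big[\tfrac12(\rho/r-t_j)^2-t_j^2\big].$$

It sets $t_j=\operatorname{sign}\rho$ for each available truthful consumer. A consumer's payoff is $t_j\rho/r$, so truthful bidding is its best response. Plants receive $\rho-\sum_jt_j/r$ per unit of $\alpha$.

**Table 2. One Plant's Options When Its Group Has No Outage**

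| $\alpha$ | Cost | $\rho$ | Unit revenue | Payoff |
|---|---|---|---|---|
| 0 | 0 | 1/2 | $1/2-r$ | 0 |
| 1/3 | 0 | 1/6 | $1/6-r$ | $1/18-r/3$ |
| 2/3 | $r/2$ | −1/6 | $r-1/6$ | $r/6-1/9$ |
| 1 | $11r/12$ | −1/2 | $r-1/2$ | $r/12-1/2$ |

Since $r\ge2$, the mode $2/3$ beats each other mode by at least $r/12$. A plant that bids truthfully is not assigned this mode, because the mode $1/3$ gives the same $|\rho|$ at lower cost. Thus every permitted deviation loses at least $r/12$ when the group has no outage.

Now let $J$ be the number of other group members who are unavailable, so that $\mathbb EJ\le2n\theta\le1/64$. If $J\ge1$, then $|\rho|\le2J$ whatever the deviating plant's mode, and its unit revenue is at most $2J+r$ in absolute value. A deviation then gains at most $2(2J+r)+r\le5rJ$. Its expected gain, given that the plant is available, is at most

$$-\frac{63}{64}\cdot\frac r{12}+\frac{5r}{64}<0 .$$

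This proves the claim.

When $\theta=0$, arbitrary bids add no profitable deviation. A deviator with finite cost must deliver one of its true patterns, and the other commitments must be optimal given that pattern. The payoffs computed above therefore cover all possibilities.

Finally, a group has no outage with probability at least $1/2$. In that event, moving half of its plants to $\alpha=1/3$ and half to $\alpha=1$ preserves output and saves $n(r/2-11r/24)=nr/24$. The total loss is at least

$$\frac N{4n}\cdot\frac{nr}{48}=\frac{Nr}{192}\ge\frac{N\sqrt M}{384}.\qquad\square$$

These plants exercise market power by producing *too much*. A plant that cut its output would cause the auctioneer to reverse $n$ other commitments, and its own price would fall.

## VII. Side Payments and Simple Auctions

We compare the auction of Section V with three alternatives.

- **Start-up prices.** As in O'Neill *et al.*, a committed plant also receives the dual price of the constraint that fixes its commitment. For an all-or-nothing plant, this is its bid less its expected commodity revenue.
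- **Make-whole payments.** In each scenario, a committed plant receives the larger of its commodity revenue and its as-bid cost.
- **Separate hourly auctions.** Given the bids, the quantities assigned in each hour depend only on that hour's forecast and demand. They must be delivered, with no later trading.

**Theorem 4:** For each of these rules there are markets with arbitrarily large $N$, with $R\le2$, $K\le36/N$ and $\theta=0$, in which every coarse correlated equilibrium has loss at least $N/5184$. For the first two rules, a bid is a single price for an all-or-nothing block. In the same markets, the auction of Section V has loss $O(\sqrt N)$ in every equilibrium.

**Proof:** The last statement follows from Theorem 2.

For the first two rules, let $\sigma$ be a multiple of 6 and let $N=18\sigma$. Each plant produces either nothing, or one unit at cost $1/2$. It bids a number $\beta\in[0,1]$. Shortage costs 1 per unit and disposal is free.

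After bidding and before commitment, the auctioneer learns whether the forecast is low or high, each with probability $1/2$. Demand is then uniform on $[0,\sigma]$ or on $[N,N+\sigma]$, respectively, so $K=2/\sigma$. Ties between accepting and rejecting a bid are resolved by accepting it.

Under the high forecast, every bid is accepted and the price is 1. Under the low forecast, the $j$th unit saves

$$q_j=1-\frac j\sigma+\frac1{2\sigma}\quad(j\le\sigma),\qquad q_j=0\quad(j>\sigma).$$

Let $Q$ be the number of bids accepted under the low forecast. Each of them is at most $q_Q$. Put $t=\min\{Q/\sigma,1\}$. For $Q\le\sigma$, the true expected cost is $\sigma t/2+\sigma(1-t)^2/2$, and it increases with $Q$ thereafter. Hence the overall loss is at least

$$\frac\sigma4\,\mathbb E\,(t-\tfrac12)^2.\tag{7.1}$$

*Start-up prices.* An accepted plant receives its bid in expectation. Bidding 1 guarantees an expected profit of $1/4$, so total equilibrium profit is at least $N/4$.

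A plant accepted under both forecasts earns at most $q_Q-1/2$. Any other plant earns at most $1/4$. Total profit, given the bids, is therefore at most

$$N/4+Q(q_Q-3/4)\le N/4+\sigma t(1/3-t).$$

It follows that $(\mathbb Et)^2\le\mathbb Et^2\le\mathbb Et/3$, so $\mathbb Et\le1/3$. By (7.1), the loss is at least $\sigma/144$.

*Make-whole payments.* Profit under the high forecast does not depend on the bid, so consider the low forecast. Suppose a plant deviates to $\beta=1/3$.

If this bid is accepted, then at most $2\sigma/3$ bids are accepted, so the price is 1 with probability at least $1/3$. The plant earns at least $\frac13+\frac23\cdot\frac13-\frac12=\frac1{18}$. If the bid is rejected, the plant earns zero.

The bid is accepted whenever the original $Q$ is below $2\sigma/3$. Indeed, since $q_{2\sigma/3}>1/3$, fewer than $2\sigma/3$ of the original bids can then be at most $1/3$. After the deviation there are at most $2\sigma/3$ such bids, and all are accepted.

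Total equilibrium profit under the low forecast is thus at least $(N/18)\Pr(Q<2\sigma/3)$. It is also at most $\sigma/2$, since each plant earns at most $1/2$ and accepted plants lose money when $Q>\sigma$. Therefore $\Pr(t\ge2/3)\ge1/2$. By (7.1), the loss is at least $\sigma/288=N/5184$.

*Separate hourly auctions.* Take two hours, with shortage cost 1 and free disposal in each. For a start-up cost of $3/2$, a plant can supply any output in $[0,1]^2$. After bidding, each hour independently receives a high or a low forecast, with equal probabilities. Its demand is then drawn independently and uniformly from $[N,2N]$ or $[-N,0]$, respectively. Thus $K=4/N$.

Starting every plant exactly when both forecasts are high saves $N/8$ relative to producing nothing.

Now fix any bids, and let $a_i$ be the probability that a given plant produces in hour $i$. These two events are independent. Put $\bar a_i=\min\{a_i,1/2\}$. The plant saves at most $\bar a_1+\bar a_2$ in expected shortage cost. Its expected start-up cost is at least

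$$\tfrac32(\bar a_1+\bar a_2-\bar a_1\bar a_2)\ge\tfrac98(\bar a_1+\bar a_2).$$

No bids do better than producing nothing, so the loss is at least $N/8$. □

## VIII. Conclusions, Applications, and Extensions

Under Assumption 1, the commodity prices of O'Neill *et al.* keep every equilibrium nearly efficient, with no start-up prices and no subsidy. Suppose that plant size, the price cap and the number of commodities are fixed, and that demand errors grow in proportion to $N$. The total loss is then $O(\sqrt N)$ without outages, and $O(1)$ at any fixed positive outage rate. At such a rate, the loss per participant vanishes whenever the spread of demand tends to infinity, however slowly.

The results also speak to each of the four questions that O'Neill *et al.* left open.

1. **Entry.** Expected profit at existing prices measures the social value of a new activity to within $10KR^2\sqrt N$. Scarf's test is decisive outside that margin.
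2. **Market power.** Integer bids can increase the loss from market power, and Theorems 2 and 3 determine the worst case up to a constant factor.
3. **Simple auctions.** Separate hourly auctions can lose a constant amount per participant in markets where the MIP auction loses a vanishing amount.
4. **Alternative solutions.** All locally optimal commitments give each participant the same expected profit to within $10KR^2\sqrt N$.

The scope of these conclusions should be kept in mind. Fixed costs are recovered only in expectation, so risk aversion is a reason for side payments that we do not address. The auctioneer must know the distribution of scenarios. A firm that owns several plants counts as one participant, both for its size and for its outages. The constants are worst-case bounds and are not estimates for an actual power system.

Two questions remain. The lower bound uses many states and, when $\theta>0$, a restricted bid format, so better bounds may hold with few states or with unrestricted bids. It is also open what can be guaranteed when demand is inelastic and some plants are started only after it has been observed.
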